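# Exact Parent Scores for Linear and Nonlinear Relations by Gradual Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

CaPS (Xu et al., 2024) scores an edge $j\to i$ by the Fisher information that variable $j$ loses when variable $i$ is deleted. This gives the intended parent score when $i$ is a leaf, but not in general. We ask what happens if all variables are deleted together and gradually, by adding Gaussian noise at $d$ different rates. Every choice of rates splits the Fisher information exactly into a matrix of soft parent scores. This matrix converges to the true one if and only if each child is deleted infinitely faster than its parents.

Such rates can be found without knowing the graph. For arbitrary linear or nonlinear relations, the areas under CaPS's leaf statistics form the gradient of a smooth convex function of the log-rates. Its regularized minimizers recover all parent scores exactly when noise entropies do not decrease along edges. For Gaussian noise and smooth Lipschitz mechanisms, polynomially many inexact gradient steps give rates whose soft scores determine the DAG.

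## 1 Introduction

Ordering-based causal discovery first finds a topological ordering and then selects parents. CaPS [1] uses one statistic for both tasks: the expected diagonal of the score's Jacobian, which is minus the Fisher information $J_j$ of each variable. In an additive noise model, $J_j$ is a noise term plus the sum of the *parent scores* on the edges leaving $j$. To separate the summands, CaPS deletes $X_i$ and assigns to $j\to i$ the value $J_j(X)-J_j(X_{-i})$.

However, deleting a non-leaf changes the mechanisms of the remaining variables. With standard normal noises, take
$$X_1=\epsilon_1,\qquad X_2=X_1+\epsilon_2,\qquad X_3=X_1+X_2+\epsilon_3 .$$
For a Gaussian vector with precision matrix $\Omega$, the deletion value is $\Omega_{ij}^2/\Omega_{ii}$. Here the true edge $1\to2$, whose parent score is $1$, receives $0$, and the absent edge $3\to2$ receives $1/2$. The pre-pruning step of CaPS therefore discards a true edge even with infinite data. It still does so after a small perturbation of the coefficients.

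Once an ordering is known, one can repair this by deleting descendants first. We ask whether the deletion process can find that order by itself:

> *If the variables fade out simultaneously at adjustable rates, which rates give the true parent scores, and can those rates be found without any discrete decision?*

**Contributions.** 1) We define soft parent scores and characterize the rates under which they converge to the true scores (Theorem 1). 2) We show that the rates can be learned by an unconstrained convex program in $d$ variables, and determine exactly when it succeeds (Theorems 2 and 3). These results allow non-Gaussian noise and non-additive mechanisms. 3) For Gaussian noise, we prove an ordering margin with no dependence on dimension or smoothness constants, and a polynomial iteration bound (Theorem 4).

## 2 Related Work

**Continuous optimization for SEMs.** NOTEARS [2] and its successors optimize under a nonconvex acyclicity constraint. Global convergence was proved for two linear variables in [3], and there are global guarantees for linear models with nonnegative weights [4]. DAGuerreotype [5] learns a priority vector, as we do, but through a nonconvex objective. Our guarantees hold for any number of variables and for nonparametric mechanisms.

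**Ordering-based causal discovery.** SCORE [6], DiffAN [7] and CaPS remove one leaf at a time. SSTS [8] replaces removal by Schur complements of the expected Jacobian. FiCS [9] selects sources and parents by subset search over Fisher informations. Identifiability and greedy polynomial-time ordering under variance or entropy conditions are known [10, 11], and we do not claim them. What is new here is the exact decoupling of parent scores along a noise path and the convexity of the search for that path.

**Noise paths.** We use known derivative formulas for Gaussian channels [12–14]. Diffusion models express the total likelihood as an integral along a noise path [15], including learned multivariate paths [16]. We study how that total is shared among coordinates. Splitting a total by a path integral is the Aumann–Shapley idea [17], and the comparison in Theorem 3 is modeled on Fujishige's minimum-norm base [18].

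## 3 Preliminaries

### 3.1 Structural Equation Model

Let $X_i=f_i(X_{pa(i)})+\epsilon_i$ on a DAG with $d$ nodes. Throughout, we assume:

- The noises are independent, with positive, locally Lipschitz densities and finite Fisher informations $\nu_i$.
- Each $f_i$ is $C^1$, with $0<\mathbb E(\partial_jf_i)^2<\infty$ for every parent $j$.
- Each $V_i=\operatorname{Var}X_i$ is finite.

Define
$$P^*_{ij}=\nu_i\,\mathbb E(\partial_jf_i)^2\ \ (i\ne j),\qquad P^*_{jj}=\nu_j,\qquad a_i^*=\log(2\pi e)-2h(\epsilon_i),$$
where $h$ is differential entropy. For $\epsilon_i\sim\mathcal N(0,\sigma_i^2)$, the off-diagonal part of $P^*$ is the parent score of [1], and $a_i^*=-\log\sigma_i^2$.

Let $p$ be the density of $X$ and $\rho_i$ the score of $\epsilon_i$. The terms of $\partial_j\log p=\rho_j(\epsilon_j)-\sum_i\partial_jf_i\,\rho_i(\epsilon_i)$ are martingale differences along a topological ordering. Hence, as in [1, Eq. 4],
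$$J_j:=\mathbb E(\partial_j\log p)^2=\sum_iP^*_{ij}.\tag{1}$$
Let $K\ge e$ bound all $V_i$ and $J_i$, and put $L=\log K$.

### 3.2 Scores of Noisy Data

For $v\in(0,\infty)^d$, let $Y_i=X_i+\sqrt{v_i}Z_i$, with $Z$ standard normal and independent of $X$. Let $S$ and $H$ be the gradient and Hessian of the log-density of $Y$, evaluated at $Y$. Put $J_i(v)=\mathbb ES_i^2=-\mathbb EH_{ii}$. We use the known identities [12, 14]
$$S_i=-\mathbb E[Z_i\mid Y]/\sqrt{v_i}=\mathbb E[\partial_i\log p(X)\mid Y],\tag{2}$$
$$\partial_{v_i}h(Y)=\tfrac12J_i(v),\qquad \partial_{v_i}J_j(v)=-\mathbb EH_{ij}^2 .\tag{3}$$
These derivatives are continuous in $v$, because $\sqrt{v_iv_j}H_{ij}=\operatorname{Cov}(Z_i,Z_j\mid Y)-1_{i=j}$ has bounded moments of every order. We also use
$$\frac1{V_i+v_i}\le J_i(v)\le\frac1{1/J_i+v_i}.\tag{4}$$
The lower bound is Cramér–Rao. The upper bound is Jensen's inequality for the best convex combination of the two expressions in (2).

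## 4 Causal Discovery by Gradual Deletion

### 4.1 Soft Parent Score

A *schedule* $t\in\mathbb R^d$ defines the path $v_k=e^{\tau+t_k}$, $\tau\in\mathbb R$, from clean data to pure noise. A larger $t_k$ deletes $X_k$ faster. Integrating along this path, define
$$P_{ij}(t)=\int_0^\infty\mathbb EH_{ij}^2\,dv_i,\qquad a_i(t)=\int_0^\infty\Big[J_i(v)-\frac1{1+v_i}\Big]dv_i .$$
By (3), the *soft parent score* $P_{ij}(t)$ is the information that $j$ loses through the fading of $i$. The *area* $a_i(t)$ integrates the leaf statistic of CaPS, and (4) gives $|a_i|\le L$. Both depend only on $t$ and the law of $X$.

**Theorem 1.** *For every schedule,*
$$\sum_iP_{ij}(t)=J_j,\qquad P_{ji}(t)=e^{t_j-t_i}P_{ij}(t).\tag{5}$$
*For any sequence of schedules, the following are equivalent:*

*(a) $P(t)\to P^*$;*

*(b) $t_i-t_j\to\infty$ for every edge $j\to i$;*

*(c) $a(t)\to a^*$.*

*Proof outline (full proof in A.2).* Convergence of the areas forces $S_i$ to approach the score of the $i$-th mechanism. Integration by parts then gives $\liminf P_{ij}\ge P^*_{ij}$. By (1) and (5), no entry can have any excess.

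Theorem 1 needs no assumption on noise scales. It reduces the decoupling of $d^2$ scores to the control of $d$ areas.

### 4.2 Learning the Deletion Rates

**Theorem 2.** *There is a convex $C^2$ function $\Phi$ with $\Phi(0)=0$ and $\nabla\Phi=a$. Its Hessian is the graph Laplacian with weights*
$$w_{ij}(t)=\int_{\mathbb R}v_iv_j\,\mathbb EH_{ij}^2\,d\tau,\qquad\text{and}\qquad\sum_{j\ne i}w_{ij}(t)\le\log(V_iJ_i).$$
*In particular, $a$ is $4L$-Lipschitz.*

The proof (A.3) uses only finite variances and Fisher informations, not the structural equations.

**Assumption 1 (non-decreasing noise entropy).** $h(\epsilon_j)\le h(\epsilon_i)$ for every edge $j\to i$.

For Gaussian noise, this is condition (i) of CaPS imposed along edges. It also holds for identically distributed Gumbel or Laplace noises. For $\lambda>0$, let
$$t_\lambda=\arg\min_{t\in\mathbb R^d}\Phi_\lambda(t),\qquad\Phi_\lambda(t)=\Phi(t)+\tfrac\lambda2\|t\|_2^2 .$$
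Gradient descent on $\Phi_\lambda$ is a continuous form of leaf removal: it speeds up the deletion of variables with small area.

**Algorithm 1: Learning a schedule**

**Input:** a tolerance $\zeta\in(0,1)$, and estimates satisfying $\|\hat a(t)-a(t)\|_2\le\zeta$ at the queried points.

1. Set $t=0$, $\lambda=\zeta^2/(10dL^2)$ and $\eta=1/(4L+\lambda)$.
2. While $\|\hat a(t)+\lambda t\|_2>3\zeta$, update $t\leftarrow t-\eta(\hat a(t)+\lambda t)$.
3. Return $t$.

**Theorem 3.** *As $\lambda\to0$, $P(t_\lambda)\to P^*$ if and only if Assumption 1 holds. In that case*
$$\|a(t_\lambda)-a^*\|_2^2\le10\lambda dL^2,$$
*and Algorithm 1 stops after $O(dL^3\zeta^{-2}\log(2dL/\zeta))$ steps with $\|a(t)-a^*\|_2\le5\zeta$.*

*Proof outline (full proof in A.4).* The entropy chain rule gives $\Phi(t)\ge\langle a^*,t\rangle-5dL^2$ everywhere. If $t$ is non-decreasing along edges, then also $\Phi(t)\le\langle a^*,t\rangle$. We compare $t_\lambda$ with $-a^*/\lambda$.

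### 4.3 Ordering and Edge Selection

Call $j\to i$ a *cover edge* if it is the only directed path from $j$ to $i$. Writing $an(i)$ for the ancestors of $i$, excluding $i$, let
$$\iota=\min_{\text{cover edges }j\to i}I\big(X_i;X_j\mid X_{an(i)\setminus j}\big)>0 .$$

**Theorem 4.** *Let the noises be Gaussian and satisfy Assumption 1. Suppose $\Delta:=\|a(t)-a^*\|_1<\iota$.*

*(i) Every edge $j\to i$ has $e^{t_j-t_i}\le\Delta/\iota<1$. Hence sorting $t$ increasingly gives a topological ordering.*

*(ii) Suppose also that in-degrees are at most $k$, and that each $f_i$ is $C^2$ with $\|\nabla f_i\|_2,\|\nabla^2f_i\|_{\rm op}\le M$, where $M\ge1$. Then*
$$\sum_{i,j}|P_{ij}(t)-P^*_{ij}|\le20\,d(k+1)M^2K\big(1+\sqrt{k/\iota}\big)\sqrt\Delta .$$

The proof is in A.5. Neither part assumes faithfulness, so both apply to the example in the introduction.

### 4.4 Computational Complexity

Let $\iota_0=\min(\iota,1)$. In the setting of Theorem 4(i), the choice $\zeta=\iota_0/(6\sqrt d)$ gives a correct ordering after
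$$O\big(d^2L^3\iota_0^{-2}\log(2dL/\iota_0)\big)$$
steps. Let $\beta$ be the smallest parent score on an edge. Once the bound in (ii) is below $\beta/2$, thresholding the off-diagonal entries of $P(t)$ at $\beta/2$ returns the DAG. The number of steps needed is polynomial in $d,K,M,1/\iota$ and $1/\beta$.

The steps require only denoising errors, since (2) gives
$$J_i(v)=v_i^{-1}-v_i^{-2}\,\mathbb E(X_i-\mathbb E[X_i\mid Y])^2 .$$
If another denoiser replaces the conditional mean, then $\|\hat a-a\|_1$ is exactly its excess squared error, integrated against $dv_i/v_i^2$ and summed over $i$.

## 5 A Closed-Form Example

We report no experiments, but the linear Gaussian case is explicit. Let $\Sigma=\operatorname{Cov}X$, $D=\operatorname{diag}(e^{t_i})$ and $C=D^{-1/2}\Sigma D^{-1/2}$. Since $H=-(\Sigma+e^\tau D)^{-1}$,
$$a_i(t)=-(\log C)_{ii}-t_i,\qquad P_{ij}(t)=e^{-t_j}\int_0^\infty\big[(C+r\,\mathrm{Id})^{-1}\big]_{ij}^2\,dr .$$
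Each step costs one matrix logarithm. If $e^{-\xi}\Sigma\preceq\hat\Sigma\preceq e^\xi\Sigma$, operator monotonicity of the logarithm gives $|\hat a_i(t)-a_i(t)|\le\xi$ for all $t$ simultaneously. One covariance estimate with $\xi=\zeta/\sqrt d$ thus serves the whole run.

## 6 Conclusion

Gradual deletion splits CaPS's statistic exactly, and the split converges to the parent scores precisely when the rates separate along the causal order. Under non-decreasing noise entropies, a convex program finds such rates.

Two questions remain. (1) Our nonlinear results tolerate errors in the areas, but give no sample bounds for estimating the areas or $P(t)$. (2) Like CaPS, the program depends on the units of the variables. By Theorem 3, recovering all scores beyond Assumption 1 requires a different objective.

## Appendix A: Theoretical Analysis

For random variables, $\|\cdot\|$ is the $L^2$ norm. We use the following fact twice.

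**(∗)** If $\xi\in L^2$ is a function of $U$, and $U_n\to U$ almost surely with $U_n$ being $\mathcal F_n$-measurable, then $\mathbb E[\xi\mid\mathcal F_n]\to\xi$ in $L^2$. To see this, approximate $\xi$ by a bounded continuous function of $U$.

### A.1 Areas of Ancestral Sets

A set $A$ is *ancestral* if it contains the parents of its members. A superscript $A$ marks quantities computed from $X_A$ alone, with the same schedule. Put $\delta(A)=\sum_{l\in A}(a_l-a_l^*)$ and $\Delta=\|a-a^*\|_1$.

**Lemma 1.** *For ancestral $A$, we have $\sum_{l\in A}a_l^A=\sum_{l\in A}a_l^*$, and*
$$a_l-a_l^A=\int_0^\infty\|S_l-S_l^A\|^2dv_l\qquad(l\in A).$$
*Consequently $\sum_la_l=\sum_la_l^*$ and $0\le\delta(A)\le\Delta/2$.*

*Proof.* By (3), $\sum_{l\in A}a_l^A$ is the total change along the path of
$$2h(Y_A)-\sum_{l\in A}\log\big(2\pi e(1+v_l)\big).$$
As $\tau\to\infty$ this tends to $0$, because $2h(Y_A)$ lies between $\sum_A\log(2\pi ev_l)$ and $\sum_A\log(2\pi e(V_l+v_l))$.

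As $\tau\to-\infty$, we have $h(Y_A)\to h(X_A)=\sum_Ah(\epsilon_l)$. Indeed $h(Y_A)\ge h(X_A)$, and entropy is upper semicontinuous under weak convergence with converging second moments. This proves the first claim.

The second follows from $S_l^A=\mathbb E[S_l\mid Y_A]$, a consequence of (2). Finally, a vector with sum zero has all partial sums bounded by half its $\ell_1$ norm. ∎

For a node $i$, write $u=v_i$, $B=an(i)$ and $A=B\cup\{i\}$. Let $\rho_{i,u}$ be the score of $\epsilon_i+\sqrt uZ_i$, and let $T_i=\rho_{i,u}(Y_i-f_i(X))$.

**Lemma 2.** *We have $S_i^A=\mathbb E[T_i\mid Y_A]$, and*
$$\int_0^\infty\mathbb E\operatorname{Var}(T_i\mid Y_A)\,du\le\frac\Delta2,\qquad\int_0^\infty\|S_i-T_i\|^2du\le2\Delta .\tag{6}$$

*Proof.* The pair $(\epsilon_i,Z_i)$ is independent of $(X_B,Z_B)$, so $T_i=-\mathbb E[Z_i\mid X_B,Z_B,Y_i]/\sqrt u$. Conditioning on $Y_A$ gives $S_i^A$.

Lemma 1 for the single variable $\epsilon_i$ gives $a_i^*=\int[\mathbb ET_i^2-(1+u)^{-1}]du$. The first integral in (6) therefore equals
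$$a_i^*-a_i^A=\sum_{l\in B}(a_l^A-a_l^*)\le\delta(B)\le\Delta/2 .$$
Also $\int\|S_i-S_i^A\|^2du\le\delta(A)\le\Delta/2$. The triangle inequality gives the second bound. ∎

### A.2 The Proof of Theorem 1

By (3), $\frac d{d\tau}J_j(v)=-\sum_iv_i\mathbb EH_{ij}^2$. As $\tau\to-\infty$, $J_j(v)\to J_j$ by (2) and (∗). As $\tau\to\infty$, $J_j(v)\to0$ by (4). This proves the first identity in (5). The second holds because $H$ is symmetric and $v_j=e^{t_j-t_i}v_i$.

**(a) ⇒ (b).** On an edge $j\to i$, $P^*_{ij}>0=P^*_{ji}$. Hence $e^{t_j-t_i}=P_{ji}/P_{ij}\to0$.

**(b) ⇒ (c).** Fix $i$ and $u=v_i$. Then $Y_{pa(i)}\to X_{pa(i)}$, so $S_i^A\to T_i$ in $L^2$ by Lemma 2 and (∗). Dominated convergence, using (4), gives $a_i^A\to a_i^*$. Since $a_i\ge a_i^A$, we have $\liminf a_i\ge a_i^*$ for every $i$. The identity $\sum_ia_i=\sum_ia_i^*$ now gives (c).

**(c) ⇒ (b).** Suppose $e^{t_j-t_i}\ge c>0$ along a subsequence, for an edge $j\to i$. Then $Y_A$ can be simulated by adding independent noise to
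$$O=(X_{B\setminus j},\;Y_i,\;X_j+\sqrt{cu}\,Z_j).$$
By (6), $\Delta/2\ge\int\mathbb E\operatorname{Var}(T_i\mid O)\,du$. The right side does not depend on $t$, so it suffices to show that its integrand is positive.

If the integrand vanished at some $u$, then $T_i$ would be a function of $O$. Since $(X_j,O)$ has a positive density, the continuous function $\rho_{i,u}(y_i-f_i(x))$ would not depend on $x_j$. Differentiating at a point where $\partial_jf_i\ne0$ gives $\rho_{i,u}'\equiv0$. This is impossible, because no probability density on $\mathbb R$ has an affine logarithm.

**(b) and (c) ⇒ (a).** It suffices to prove convergence along a subsequence of any given subsequence. By (6), we may thus assume $\|S_i-T_i\|\to0$ for every $i$ and almost every $u$.

Fix such $i,u$ and $j\in pa(i)\cup\{i\}$. Let $g(y)=\rho_{i,u}(y_i-f_i(y_{pa(i)}))$, and let $\varphi$ be a compactly supported $C^1$ function of $(y_{pa(i)},y_i)$. Integration by parts in $y_j$ gives
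$$\mathbb E[(H_{ij}-\partial_jg)\varphi]=-\mathbb E[(S_i-g)(\partial_j\varphi+\varphi S_j)].\tag{7}$$
By (b), $g(Y)\to T_i$ almost surely. As $g$ is bounded on the support of $\varphi$, the difference $g(Y)-T_i$ restricted to that support tends to zero in $L^2$. Also $\|S_j\|^2\le J_j$. Hence the right side of (7) tends to zero.

Since $H_{ij}^2\ge2H_{ij}\varphi-\varphi^2$, it follows that
$$\liminf\mathbb EH_{ij}^2\ge\mathbb E\big[(2\varphi\,\partial_jg-\varphi^2)(X_{pa(i)},Y_i)\big].$$
The supremum over $\varphi$ is $\mathbb E[(\partial_jg)^2(X_{pa(i)},Y_i)]$. Put $m(u)=\mathbb E\rho_{i,u}'(\epsilon_i+\sqrt uZ_i)^2$. By independence, this supremum is $m(u)\,\mathbb E(\partial_jf_i)^2$ for $j\ne i$, and $m(u)$ for $j=i$.

Identity (5) for the single variable $\epsilon_i$ gives $\int m(u)\,du=\nu_i$. Fatou's lemma now yields $\liminf P_{ij}\ge P^*_{ij}$. The same bound is trivial for the remaining entries, where $P^*_{ij}=0$. The column sums of $P$ and $P^*$ agree, so $P\to P^*$. ∎

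### A.3 The Proof of Theorem 2

Fix $i$. Put $u=v_i$ and $q(\tau)=uJ_i(v)$. By (4),
$$\frac u{V_i+u}\le q\le\frac{J_iu}{1+J_iu},$$
so $q(-\infty)=0$ and $q(\infty)=1$. By (3) and Jensen's inequality,
$$\sum_{j\ne i}v_iv_j\mathbb EH_{ij}^2=q-q'-u^2\,\mathbb EH_{ii}^2\le q(1-q)-q'\le\frac{V_iJ_iu}{(1+J_iu)(V_i+u)}-q'.\tag{8}$$
Let $c=V_iJ_i\ge1$. Integrating over $d\tau=du/u$ gives
$$\sum_{j\ne i}w_{ij}\le\frac{c\log c}{c-1}-1\le\log c,$$
with the value at $c=1$ defined by continuity. Inequality (8) also bounds the contributions of $u<\theta$ and $u>1/\theta$ by $J_i\theta$ and $V_i\theta$, uniformly in $t$.

We may therefore differentiate $a_i$ under the integral at fixed $u$, where $v_j=ue^{t_j-t_i}$. This gives continuous derivatives
$$\partial_{t_j}a_i=-w_{ij}\quad(j\ne i),\qquad\partial_{t_i}a_i=\sum_{j\ne i}w_{ij}.$$
The Jacobian is symmetric, so $a$ is a gradient. The Jacobian is also a Laplacian with nonnegative weights and degrees at most $2L$, so its eigenvalues lie in $[0,4L]$. ∎

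### A.4 The Proof of Theorem 3

**A lower bound on $\Phi$.** Define
$$\Gamma(v)=2h(Y)-2\sum_ih(\epsilon_i+\sqrt{v_i}Z_i).$$
Apply the chain rule to $h(Y)$ in a topological ordering, and condition each term additionally on the clean predecessors. This gives $\Gamma\ge0$. We also have
$$\Gamma(v)\le\min\Big\{\sum_i\log(1+Kv_i),\ \sum_i\log(1+K/v_i)\Big\}.$$
For the first bound, integrate (3) using (4), and note that $h(X)=\sum_ih(\epsilon_i)\le\sum_ih(\epsilon_i+\sqrt{v_i}Z_i)$. For the second, use the Gaussian maximum-entropy bound for each $Y_i$, and $h(\epsilon_i+\sqrt{v_i}Z_i)\ge h(\sqrt{v_i}Z_i)$.

Thus $\Psi(t)=\int\Gamma\,d\tau$ is finite and nonnegative, and
$$\Psi(0)\le2d\int_{-\infty}^L\log(1+e^x)\,dx\le d(L^2+\pi^2/3)\le5dL^2 .$$
By (3), $\partial_{t_i}\Gamma=v_i(J_i(v)-\mathbb ET_i^2)$. Both informations lie between $(K+v_i)^{-1}$ and $(K^{-1}+v_i)^{-1}$, which justifies differentiating $\Psi$ under the integral. Hence $\nabla\Psi=a-a^*$, and
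$$\Phi(t)=\langle a^*,t\rangle+\Psi(t)-\Psi(0)\ge\langle a^*,t\rangle-5dL^2 .\tag{9}$$

**Sufficiency.** Let $t'=-a^*/\lambda$. Under Assumption 1, the sublevel sets of $t'$ are ancestral. By Lemma 1, for every schedule,
$$\langle a-a^*,t'\rangle=-\int_{\mathbb R}\delta(\{l:t'_l\le x\})\,dx\le0 .$$
Integrating along the segment from $0$ to $t'$ gives $\Phi(t')\le\langle a^*,t'\rangle$. Together with (9), this yields
$$\frac{\|\lambda t_\lambda+a^*\|_2^2-\|a^*\|_2^2}{2\lambda}-5dL^2\le\Phi_\lambda(t_\lambda)\le\Phi_\lambda(t')\le-\frac{\|a^*\|_2^2}{2\lambda}.$$
Since $\lambda t_\lambda=-a(t_\lambda)$, we obtain $\|a(t_\lambda)-a^*\|_2^2\le10\lambda dL^2$. Theorem 1 gives $P(t_\lambda)\to P^*$.

**Necessity.** Suppose $P(t_\lambda)\to P^*$, and let $j\to i$ be an edge. By Theorem 1(b) and $a(t_\lambda)=-\lambda t_\lambda$, eventually $a_i(t_\lambda)<a_j(t_\lambda)$. Theorem 1(c) then gives $a_i^*\le a_j^*$, which is Assumption 1.

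**The algorithm.** Let $r=a(t)+\lambda t$, let $\hat r$ be its estimate, and let $G=\Phi_\lambda(t)-\Phi_\lambda(t_\lambda)$. The function $\Phi_\lambda$ is $\lambda$-strongly convex and $1/\eta$-smooth, so
$$2\lambda G\le\|r\|_2^2\le2G/\eta .$$
While the loop runs, $\|r\|_2>2\zeta$, and hence $G>2\eta\zeta^2$. Each step lowers $\Phi_\lambda$ by at least
$$\tfrac\eta2\big(\|r\|_2^2-\|\hat r-r\|_2^2\big)\ge\tfrac{3\eta}8\|r\|_2^2\ge\tfrac34\eta\lambda G .$$
Initially $G\le dL^2/(2\lambda)$. Since $1/(\eta\lambda)=1+40dL^3/\zeta^2$, the step count follows.

At termination, $r=[a(t)-a(t_\lambda)]+\lambda(t-t_\lambda)$ has norm at most $4\zeta$. By convexity, the two summands have a nonnegative inner product. Thus $\|a(t)-a(t_\lambda)\|_2\le4\zeta$, and so $\|a(t)-a^*\|_2\le5\zeta$. ∎

### A.5 The Proof of Theorem 4

**Part (i).** We use two facts about Gaussian channels.

*I-MMSE* [13]. If $F\in L^2$ and $N\sim\mathcal N(0,1)$ is independent of $(F,O)$, then
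$$2I(F;\sqrt{\gamma_0}F+N\mid O)=\int_0^{\gamma_0}\mathbb E\operatorname{Var}(F\mid O,\sqrt\gamma F+N)\,d\gamma .$$
The integrand is non-increasing, so the left side is concave in $\gamma_0$.

*Strong data processing* [19]. Let $Q$ be Gaussian, and let $Q'$ be $Q$ plus Gaussian noise independent of $(Q,U)$. With $\alpha=\operatorname{Var}Q/\operatorname{Var}Q'$, we have $I(Q';U)\le\alpha I(Q;U)$. Indeed, the conditional entropy power inequality and convexity give
$$e^{-2I(Q';U)}\ge\alpha e^{-2I(Q;U)}+1-\alpha\ge e^{-2\alpha I(Q;U)} .$$

Let $j\to i$ be a cover edge. Put $W=X_{B\setminus j}$ and $F=f_i(X)$. Here $T_i=-(Y_i-F)/(\sigma_i^2+u)$, so (6) gives
$$\frac\Delta2\ge\int_0^\infty\frac{\mathbb E\operatorname{Var}(F\mid W,Y_j,Y_i)}{(\sigma_i^2+u)^2}\,du .$$
Fix $u_0>0$ and keep only $u\ge u_0$. Replacing $Y_j$ by the less noisy $Y_j^0=X_j+\sqrt{v^0}Z_j$, where $v^0=u_0e^{t_j-t_i}$, can only decrease the integrand.

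Substitute $\gamma=1/(\sigma_i^2+u)$. Put $\gamma_0=1/(\sigma_i^2+u_0)$ and $U=\sqrt{\gamma_0}F+N$. By I-MMSE and the chain rule,
$$\frac\Delta4\ge I(F;U\mid W,Y_j^0)=I(X_j;U\mid W)-I(Y_j^0;U\mid W).$$
Because the edge is a cover edge, $j$ has no descendant in $B$. Given $W$, the variable $X_j$ is therefore Gaussian with variance $\sigma_j^2$. Strong data processing bounds the right side below by
$$\frac{v^0}{\sigma_j^2+v^0}\,I(X_j;U\mid W).$$
At signal-to-noise ratio $1/\sigma_i^2$, this last information would equal $I(X_j;X_i\mid W)\ge\iota$. By concavity, it is at least $\gamma_0\sigma_i^2\iota$.

Let $\kappa=e^{t_i-t_j}\sigma_j^2/\sigma_i^2$ and choose $u_0=\sigma_i^2\sqrt\kappa$. Then
$$\frac\Delta4\ge\frac{v^0}{\sigma_j^2+v^0}\cdot\frac{\sigma_i^2}{\sigma_i^2+u_0}\,\iota=\frac{\iota}{(1+\sqrt\kappa)^2}.$$
Since $\Delta<\iota$, we get $\sqrt\kappa\ge2\sqrt{\iota/\Delta}-1\ge\sqrt{\iota/\Delta}$. Assumption 1 gives $e^{t_i-t_j}\ge\kappa\ge\iota/\Delta>1$. The endpoints of any other edge are joined by a directed path of cover edges, so the bound holds for every edge.

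**Part (ii).** Fix $i$ and $j\in pa(i)\cup\{i\}$. Put $\sigma=\sigma_i$ and $\omega=\sqrt{k\Delta/\iota}$. By part (i), $\|Y_{pa(i)}-X_{pa(i)}\|\le\omega\sqrt u$.

Take $g(y)=-(y_i-f_i(y_{pa(i)}))/(\sigma^2+u)$ and $\varphi=\partial_jg$. Both $|\varphi|$ and $|\partial_j\varphi|$ are at most $M/(\sigma^2+u)$. All terms of (7) are then integrable, and (7) holds for this $\varphi$ by a cutoff argument. The derivative bounds also give
$$\|g(Y)-T_i\|\le\frac{M\omega\sqrt u}{\sigma^2+u},\qquad\mathbb E\varphi(Y)^2\ge\frac{\sigma^2P^*_{ij}-2M^2\omega\sqrt u}{(\sigma^2+u)^2}.$$
From $H_{ij}^2\ge\varphi^2+2(H_{ij}-\varphi)\varphi$ and (7),
$$\mathbb EH_{ij}^2\ge\mathbb E\varphi^2-\frac{2M(1+\sqrt K)}{\sigma^2+u}\big(\|S_i-T_i\|+\|g(Y)-T_i\|\big).$$
We now integrate in $u$. Cauchy–Schwarz with (6), and a direct computation, give
$$\int_0^\infty\frac{\|S_i-T_i\|}{\sigma^2+u}\,du\le\frac{\sqrt{2\Delta}}\sigma,\qquad\int_0^\infty\frac{\sqrt u}{(\sigma^2+u)^2}\,du=\frac\pi{2\sigma}.$$
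By (1), $1/\sigma\le\sqrt K$. Therefore
$$P^*_{ij}-P_{ij}\le\frac{2M(1+\sqrt K)\sqrt{2\Delta}+\pi M^2(2+\sqrt K)\,\omega}{\sigma}\le10M^2K\big(1+\sqrt{k/\iota}\big)\sqrt\Delta .$$
At most $d(k+1)$ entries of $P^*$ are nonzero, and all entries of $P$ are nonnegative. The column sums agree, so $\sum_{ij}|P_{ij}-P^*_{ij}|=2\sum_{ij}(P^*_{ij}-P_{ij})_+$. The stated bound follows. ∎
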